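# Limits of robust self-triggered gossip with finite-valued controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-triggered gossip protocol of De Persis and Frasca uses three control values per edge, and its analysis requires the two endpoints of each edge to act simultaneously. We determine what can be guaranteed without this synchrony. We consider all memoryless, odd, nondecreasing, finite-valued controllers with a dead zone, the same on every edge. A protocol is called robust if it reaches practical consensus in a time that is uniform over all sufficiently small worst-case delays and all sufficiently fast polling. We give a necessary and sufficient condition on the graph and the controller for robustness. It implies that the least number of control values that suffices for all connected networks of $n\ge3$ agents is the smallest odd integer not below $n$. We also obtain sharp bounds in terms of diameter and conductance. On paths with at least twice as many agents as control values, small delays and fast polling can prevent practical consensus forever. Finally, on a six-node tree with a suitable initial state, the original protocol fails with probability at least $1/64-o(1)$ under independent uniform clock skews of vanishing size, with no delays at all.

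## I. Introduction

A self-triggered agent decides at each measurement how long it may wait for the next one. Such an agent should not need a common clock, and measuring earlier than planned should do no harm.

De Persis and Frasca [1] proposed two consensus schemes of this kind with ternary controllers. In Protocol A an agent polls all its neighbors at once. This protocol tolerates small delays and arbitrary clock rates above a given bound [1, Proposition 2]. In Protocol C, called self-triggered gossip, an agent polls each neighbor separately and adds up the resulting controls. Its convergence proof uses that the two endpoints of an edge always apply opposite controls. The authors of [1] stress this assumption and leave the robustness of Protocol C open. They also suggest studying controllers with more values.

We show that these two questions are linked. Without edge synchrony, robust gossip may need as many control values as there are agents.

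### Statement and summary of contributions

We replace the ternary quantizer of Protocol C by any odd, nondecreasing step function with a dead zone and $N$ values. The triggering rule can be any rule with a dwell time and at most linear growth. Clock skews and delays enter as in [1, Section III], with a separate delay for each poll. Robustness means reaching bounded disagreement in a time that is uniform over small delays and fast polling. Protocol A has this property on every connected graph.

Section II gives an exact criterion: the protocol is robust if and only if the graph has no two disjoint *self-supporting* sets, which are defined by static inequalities. The necessity proof uses exact measurements, perfect clocks, and delays taking just two values.

Section III determines the number of control values. No controller in the class is robust on the path with $N+1$ nodes, which has diameter $N$ and conductance $1/N$. Conversely, suitable controllers with $N$ values are robust whenever the diameter is below $N$ (given a degree bound), or the conductance is above $1/N$. In particular, Protocol C is robust on a tree only if it is a star, and on a ring only if it has at most five nodes.

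Section IV shows that the obstruction goes beyond uniformity in time. On paths with at least $2N$ nodes, small delays and fast polling keep the disagreement constant forever, from an open set of initial states. For Protocol C itself, arbitrarily small constant clock skews have the same effect, with positive probability, on a six-node tree with a particular initial state.

### Literature review

The closest work is [1] and its extension to jammed networks [2]. In [2] a link fails for both endpoints at once, so edge synchrony is preserved. Noise and delays are studied in [3] and [4], but for protocols in which each node applies a single ternary control. We know of no earlier criterion, or lower bound on the number of control values, for this gossip scheme with unsynchronized endpoints.

Loss of reciprocity is a known danger for consensus. Moreau [5] gave a nonconvergent example with prescribed one-way links, and cut-balance [6] is a standard sufficient condition for convergence. Here every link works and is polled infinitely often, and the loss of reciprocity is produced by the protocol itself.

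The form of our criterion is borrowed from nonlinear Perron–Frobenius theory, in particular from the disjoint dominions of Akian, Gaubert and Hochart [7]. Dominions describe a monotone map at infinity, whereas self-supporting sets also depend on the jumps of the controller. Lemma 2 adapts the vanishing-discount argument that is standard in that theory. The proof of necessity was suggested by the difference between Carathéodory and Krasovskii solutions of quantized consensus [8].

*Notation.* The graph $G=(I,E)$ is undirected and connected, with $n\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i\le d_{\max}$. For $S\subseteq I$, let $\partial S$ be the set of edges leaving $S$, and $\operatorname{vol}S=\sum_{i\in S}d_i$. The conductance $\Phi$ is the minimum of $|\partial S|/\operatorname{vol}S$ over the sets with $0<\operatorname{vol}S\le|E|$. The disagreement of $x\in\mathbb R^n$ is $W(x)=\max_ix_i-\min_ix_i$.

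## II. System definition and main result

Fix $K\ge1$, thresholds $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_K$, and levels $0=w_0<w_1<\dots<w_K$. The associated *controller* is the odd function $\phi$ given by
$$\phi(z)=w_p\quad\text{for }\varepsilon_p\le z<\varepsilon_{p+1},\qquad p=0,\dots,K,$$
where $\varepsilon_{K+1}=\infty$. It takes $N=2K+1$ values. Each ordered pair of neighbors has a triggering function $f_{ij}$. We assume only that, for some positive $f_{\min}$ and $c$,
$$f_{\min}\le f_{ij}(z)\le c\max\{|z|,\varepsilon_K\}.\tag{1}$$

Agent $i$ has a constant clock rate $R_i>0$, and $\alpha>0$ is the conservativeness parameter of [1]. The states obey
$$\dot x_i=\sum_{j\in\mathcal N_i}u_i^j,\qquad x(0)=\bar x.$$
Each control $u_i^j$ is generated as follows. We omit the indices $i,j$ from the times, the readings and the delays $\tau_k\ge0$.

---
**Protocol D** (run by agent $i$ for each $j\in\mathcal N_i$)

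1. **initialization:** set $u_i^j=0$ and $t_0=0$;
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp;at time $t_k$, read $z_k=x_j(t_k)-x_i(t_k)$;
4. &emsp;at time $s_k=t_k+\tau_k$, set $u_i^j=\phi(z_k)$;
5. &emsp;wait until $t_{k+1}=s_k+\alpha f_{ij}(z_k)/R_i$;
6. **end for**

---

By (1), polls do not accumulate, so the delays and rates determine a unique piecewise affine solution. By *Protocol C* we mean the case
$$K=1,\quad w_1=1,\quad\varepsilon_1=\varepsilon,\quad f_{ij}(z)=\frac{\max\{|z|,\varepsilon\}}{d_i+d_j}.\tag{2}$$
With $\alpha=1/2$, unit rates and no delays, this is exactly the protocol of [1, Section V].

**Definition 1.** The protocol is *robust on $G$* if there are $\alpha_{\max},\tau_{\max},B>0$ with the following property. For every $\bar x$ there is a time $T$ such that $W(x(t))\le B$ for all $t\ge T$, whenever $\alpha/R_i\le\alpha_{\max}$ for all $i$ and all delays are at most $\tau_{\max}$.

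This expresses practical consensus. Replacing $\phi(z)$ by $\phi(z/\gamma)$ and $f_{ij}(z)$ by $\gamma f_{ij}(z/\gamma)$ rescales state and time by $\gamma$. Thus $B$ can be made as small as desired, with a proportional reduction of $\tau_{\max}$.

*Remark 1.* Protocol A, in the model of [1, Section III-A] with zero initial controls, has the property of Definition 1 on every connected graph. Let $\operatorname{ave}_i=\sum_{j\in\mathcal N_i}(x_j-x_i)$, and take $\alpha_{\max}=1/4$ and $\tau_{\max}=\varepsilon/(16d_{\max})$. A reading $z$ in force then differs from $\operatorname{ave}_i(t)$ by at most $\frac12\max\{|z|,\varepsilon\}$. So the function $\frac12\sum_{\{i,j\}\in E}(x_i-x_j)^2$ never increases. After time $\tau_{\max}$, it decreases at rate at least $\varepsilon/2$ unless all $|\operatorname{ave}_i|<3\varepsilon/2$, and on that set it is bounded.

We now describe the obstruction. Suppose the difference across an edge hovers around $\varepsilon_p$. The lower endpoint may apply $w_p$ while the upper endpoint applies only $-w_{p-1}$. The edge then holds up the lower agent with more force than it passes to the upper one.

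To capture this, let $\phi^+(z)=\lim_{z'\downarrow z}\phi(z')$. Note that $\phi^+=\phi$ on $[0,\infty)$, and that
$$\phi^+(\varepsilon_p)=w_p,\qquad\phi^+(-\varepsilon_p)=-w_{p-1}\qquad(1\le p\le K).\tag{3}$$
For a nonempty $S\subseteq I$, $y\in\mathbb R^S$ and $i\in S$, define
$$H_i^S(y)=\sum_{j\in\mathcal N_i\cap S}\phi^+(y_j-y_i)-w_K|\mathcal N_i\setminus S|.$$

**Definition 2.** A nonempty set $S$ is *self-supporting* if some $y\in\mathbb R^S$, called a *profile*, satisfies $H_i^S(y)\ge0$ for all $i\in S$.

**Theorem 1 (Exact robustness criterion).** *Protocol D is robust on $G$ if and only if $G$ has no two disjoint self-supporting sets. More precisely:*

*(i) If there are no two such sets, Definition 1 holds with $T=\tau_{\max}+C_1W(\bar x)$.*

*(ii) Let $S,S'$ be disjoint self-supporting sets, and let all $R_i=1$. For all sufficiently small $\alpha,\tau>0$ and every $\bar x$, there are delays in $\{0,\tau\}$ such that*
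$$W(x(t))\ge\min_{i\in S}\bar x_i-\max_{i\in S'}\bar x_i-C_2\,\alpha\Big(1+\frac t\tau\Big)\qquad\forall t\ge0.\tag{4}$$

*The constants $C_1,C_2$, and the smallness required of $\alpha$ and $\tau$, depend only on $G$, $\phi$ and $c$.*

Part (ii) excludes robustness: start the two sets at distance $B+1$ and let $\alpha\to0$. In that case the worst-case convergence time grows without bound as the agents become more conservative. Only the ratios $\alpha/R_i$ matter, so the same happens for fixed $\alpha$ and fast clocks. The criterion does not involve the triggering functions.

### A. Convergence analysis

Set
$$v=2d_{\max}w_K,\qquad\rho=\min_{1\le p\le K}(\varepsilon_p-\varepsilon_{p-1}).$$
Each agent has speed at most $v/2$, and the discontinuities of $\phi$ are at least $\rho$ apart. For a given pair $(i,j)$, write $g(t)=x_j(t)-x_i(t)$. Call a reading *short* if $|z_k|\le2\varepsilon_K$, and *long* otherwise.

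**Lemma 1.** *Let $0<\eta\le\rho/3$. Suppose that $\alpha/R_i\le\alpha_{\max}$, that all delays are at most $\tau_{\max}$, and that*
$$2v(\tau_{\max}+\alpha_{\max}c\,\varepsilon_K)\le\eta.\tag{5}$$
*For $t\in[t_k,s_{k+1}]$, we have $|g(t)-z_k|\le\eta$ if $z_k$ is short, and $\phi(g(t))=\phi(z_k)$ if $z_k$ is long. Consequently,*
$$\phi(g(t)-\eta)\le u_i^j(t)\le\phi(g(t)+\eta)\qquad\forall t\ge\tau_{\max}.\tag{6}$$
*Moreover, $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing.*

*Proof.* By (1) and (5),
$$|g(t)-z_k|\le v\big(2\tau_{\max}+\alpha_{\max}c\max\{|z_k|,\varepsilon_K\}\big)\le\eta\max\Big\{1,\frac{|z_k|}{2\varepsilon_K}\Big\}.$$
For a long reading the right-hand side is at most $|z_k|/6$. Then $g(t)$ has the sign of $z_k$, and $|g(t)|>\varepsilon_K$. This proves the first statement and (6).

Since $\eta<\varepsilon_1$, a nonzero control always has the sign of $g(t)$. So an agent at the maximum cannot move up, and an agent at the minimum cannot move down. ∎

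**Lemma 2.** *If a nonempty $U\subseteq I$ contains no self-supporting set, there is $y\in\mathbb R^U$ with $H_i^U(y)<0$ for all $i\in U$.*

*Proof.* For integers $m\ge1$, let $\psi_m(z)=m\int_0^{1/m}\phi(z+s)\,ds$. This function is continuous, and
$$\phi^+(z)\le\psi_m(z)\le\phi^+(z+1/m).$$
Define $H^{(m)}$ like $H^U$, with $\psi_m$ in place of $\phi^+$. It is bounded and continuous, so Brouwer's theorem gives $y^m\in\mathbb R^U$ with $y^m=mH^{(m)}(y^m)$. If some $y^m$ has only negative entries, it proves the lemma.

Otherwise, pass to a subsequence along which a fixed node $r$ maximizes $y^m$, so that $y^m_r\ge0$, and along which
$$y_i^m-y_r^m\to y_i\in[-\infty,0]\qquad\forall i\in U.$$
The set $S=\{i\in U:y_i>-\infty\}$ contains $r$. For $i\in S$,
$$H_i^{(m)}(y^m)=\frac{y_i^m}m\ge\frac{y_i^m-y_r^m}m\to0.$$
If $j\in S$, upper semicontinuity of $\phi^+$ gives $\limsup\psi_m(y_j^m-y_i^m)\le\phi^+(y_j-y_i)$. If $j\in U\setminus S$, then $\psi_m(y_j^m-y_i^m)=-w_K$ for large $m$. Hence $H_i^S(y)\ge0$ for all $i\in S$, a contradiction. ∎

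We shall use the following fact twice. The maximum or minimum of finitely many piecewise affine functions has, at almost every time, the same derivative as each function attaining it.

*Proof of Theorem 1(i).* For each nonempty $U$ containing no self-supporting set, fix a vector $y^U$ from Lemma 2. There are finitely many such sets. After translating the vectors, we can therefore choose $b,\lambda>0$ and $\eta\in(0,\rho/3]$ such that, for all these $U$ and all $i,j\in U$,
$$0\le y_i^U\le b,\qquad H_i^U(y^U)\le-\lambda,\qquad\phi(y_j^U-y_i^U+\eta)=\phi^+(y_j^U-y_i^U).$$
Choose $\alpha_{\max},\tau_{\max}$ satisfying (5), and put $B=4n\max\{\varepsilon_K,vb/\lambda\}$.

Let $t\ge\tau_{\max}$, and suppose that $W:=W(x(t))>B$. Cutting the ordered states at their largest gap splits $I$ into an upper and a lower group, at distance at least $W/n$. By hypothesis, one of the groups contains no self-supporting set. Since $-x$ is also a solution of a protocol satisfying (1), we may assume that it is the upper group $U$. Write $y=y^U$.

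Let $h=W/(2nv)$. On $[t,t+h]$ the groups remain at distance at least $W/(2n)\ge2\varepsilon_K$. By (6), $u_i^j=-w_K$ on this interval for all neighbors $i\in U$, $j\notin U$.

Consider $M=\max_{i\in U}(x_i-y_i)$. If $i$ attains this maximum, then $x_j-x_i\le y_j-y_i$ for all $j\in U$, and (6) gives
$$\dot x_i\le H_i^U(y)\le-\lambda.$$
Therefore
$$\max_ix_i(t+h)\le M(t+h)+b\le M(t)-\lambda h+b\le\max_ix_i(t)-\frac{\lambda h}2,$$
where the last step uses $\lambda h\ge2b$. The minimum does not decrease, so the disagreement drops by at least $\lambda h/2$.

We repeat this step while the disagreement exceeds $B$. Each step has length at least $B/(2nv)$, and the total length is at most $2W(\bar x)/\lambda$. As $W(x(t))$ is nonincreasing, the claim follows with $C_1=2/\lambda$. ∎

### B. Lower bound analysis

*Proof of Theorem 1(ii).* Take $\alpha$ and $\tau$ so small that Lemma 1 applies with $\eta=\rho/3$. Put $\delta=2\alpha c\,\varepsilon_K$, so that $t_{k+1}-s_k\le\delta$ after every short reading.

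The delays are chosen by the following rule. The first poll of each pair has no delay. For $k\ge1$:

- If $i\in S$, then $\tau_k=\tau$ when $\phi(z_k)<\phi(z_{k-1})$, and $\tau_k=0$ otherwise.
- If $i\notin S$, then $\tau_k=\tau$ when $\phi(z_k)>\phi(z_{k-1})$, and $\tau_k=0$ otherwise.

Thus agents in $S$ are slow to lower their controls, and the other agents are slow to raise theirs.

*Step 1: switches are rare.* A *switch* of a control is a time at which it changes value. We also count time $0$ as a switch.

For $i\in S$, each decrease of $u_i^j$ comes at least $\tau$ after the previous switch. At most $N-1$ increases can occur in a row. So $u_i^j$ has at most $N(1+t/\tau)$ switches in $[0,t]$. The same bound holds for $i\notin S$.

Call $t$ *regular* if no control in the network has a switch in $[t-\delta,t+\delta]$. If $\delta\le\tau$, the irregular times in $[0,t]$ have measure at most
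$$2\delta\cdot2|E|\cdot N\Big(1+\frac{t+\delta}\tau\Big)\le8\delta|E|N\Big(1+\frac t\tau\Big).\tag{7}$$
If $\delta>\tau$, the last bound exceeds $t$ and holds trivially.

*Step 2: at every regular time,*
$$u_i^j(t)\ge\phi(x_j(t)-x_i(t))\qquad\forall i\in S,\ j\in\mathcal N_i.\tag{8}$$
Let $s_k\le t<s_{k+1}$, so that $u_i^j(t)=\phi(z_k)$. If $z_k$ is long, Lemma 1 gives equality in (8). Assume that $z_k$ is short.

Suppose first that $\phi(z_{k+1})<\phi(z_k)$. By Lemma 1, both $z_{k+1}$ and $g(t)$ lie in $[z_k-\eta,z_k+\eta]$. On this interval $\phi$ takes at most two values, and $\phi(z_k)$ must be the larger one. This gives (8).

Suppose next that $\phi(z_{k+1})\ge\phi(z_k)$. Then $s_{k+1}=t_{k+1}\le s_k+\delta$, so $[s_k,s_{k+1}]\subseteq[t-\delta,t+\delta]$. Neither endpoint is a switch. Hence $k\ge1$ and
$$\phi(z_{k-1})=\phi(z_k)=\phi(z_{k+1}),$$
and in particular $t_k=s_k$. By regularity, $g$ is affine on $[t_k,t_{k+1}]$. So $g(t)$ lies between $z_k$ and $z_{k+1}$, and monotonicity of $\phi$ gives equality in (8).

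*Step 3: the set $S$ barely descends.* Let $y$ be a profile of $S$, translated so that $\max_iy_i=0$. Put $\mu=\min_{i\in S}(x_i-y_i)$.

At a regular time, choose among the minimizers a node $i$ with the smallest $y_i$. For each $j\in\mathcal N_i\cap S$ we claim that
$$\phi(x_j-x_i)\ge\phi^+(y_j-y_i).$$
If $j$ is not a minimizer, this holds because $x_j-x_i>y_j-y_i$. If $j$ is a minimizer, then $x_j-x_i=y_j-y_i\ge0$, and $\phi=\phi^+$ at that point.

The controls on edges leaving $S$ are at least $-w_K$. So (8) yields $\dot x_i\ge H_i^S(y)\ge0$. Thus $\dot\mu\ge0$ at almost every regular time, while $\dot\mu\ge-v/2$ almost everywhere. By (7) and the normalization of $y$,
$$\max_ix_i(t)\ge\mu(t)\ge\min_{i\in S}\bar x_i-4v\delta|E|N(1+t/\tau).$$

The set $S'$ is disjoint from $S$, so Steps 2 and 3 apply to $-x$ and $S'$. They give
$$\min_ix_i(t)\le\max_{i\in S'}\bar x_i+4v\delta|E|N(1+t/\tau).$$
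Subtracting proves (4) with $C_2=16vc\,\varepsilon_K|E|N$. ∎

## III. Number of control values

Theorem 1 reduces the design of the controller to a static question. By (3), an edge at a threshold lets the supported force grow by one level. The next result shows that paths exploit this fully, and that no graph does better against a well-chosen controller.

**Theorem 2 (Sharp bounds on the number of values).** *Let $N=2K+1\ge3$, and let the triggering functions satisfy (1).*

*(i) No controller with $N$ values makes Protocol D robust on a path with $n\ge N+1$ nodes, or on a ring with $n\ge2N$ nodes.*

*(ii) With $w_p=p$ and any thresholds, Protocol D is robust on every graph with $\Phi>1/N$.*

*(iii) Let $d\ge2$ and $\varepsilon>0$. With $w_p=d^{p-1}$ and $\varepsilon_p=2^{p-1}\varepsilon$ for $1\le p\le K$, Protocol D is robust on every graph with $d_{\max}\le d$ and diameter less than $N$.*

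The path with $N+1$ nodes has diameter $N$ and conductance $1/N$. By (i), neither the conductance bound in (ii) nor the diameter bound in (iii) can be relaxed, for any controller.

*Proof.* (i) Let $r$ be an endpoint of the path, or any node of the ring. Let $S$ consist of the nodes within distance $K$ of $r$. Give a node at distance $p$ the height $y=-(\varepsilon_1+\dots+\varepsilon_p)$.

By (3), each edge at $r$ contributes $0$ to $H_r^S(y)$. A node at distance $p\in\{1,\dots,K\}$ receives $w_p$ from its neighbor closer to $r$. It receives $-w_p$ from its other neighbor, by (3) if $p<K$, and by the definition of $H^S$ if $p=K$. Hence $H^S(y)=0$.

The set $S$ has $K+1$ nodes on the path and $N$ nodes on the ring. Under the stated conditions on $n$, two disjoint copies fit in the graph, and Theorem 1 applies.

(ii) The sum $\phi^+(z)+\phi^+(-z)$ equals the jump of $\phi$ at $z$, which is at most $1$. Let $S$ be self-supporting, with $e(S)$ internal edges. Summing $H_i^S(y)\ge0$ over $i\in S$ gives $e(S)\ge K|\partial S|$. Therefore
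$$\operatorname{vol}S=2e(S)+|\partial S|\ge N|\partial S|.$$
One of any two disjoint sets has volume at most $|E|$. So two disjoint self-supporting sets would force $\Phi\le1/N$.

(iii) Let $S$ have a profile $y$ with $\max_iy_i=y_r=0$. We show by induction on $p\le K$ that every node $i$ at distance $p$ from $r$ belongs to $S$ and has $y_i\ge-(2^p-1)\varepsilon$. This is clear for $p=0$.

Let $i$ be such a node, with $p<K$. For all $j\in S$ we have $y_j-y_i<2^p\varepsilon=\varepsilon_{p+1}$. So each neighbor contributes at most $w_p$ to $H_i^S(y)$. Suppose that some neighbor $j$ is outside $S$, or has $y_j-y_i<-\varepsilon_{p+1}$. Then
$$H_i^S(y)\le(d-1)w_p-w_{p+1}<0,$$
a contradiction. Hence every neighbor $j$ lies in $S$ and has $y_j\ge-(2^{p+1}-1)\varepsilon$, which completes the induction.

Every self-supporting set thus contains a ball of radius $K$. If the diameter is at most $2K$, any two such balls intersect. ∎

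**Corollary 1.** *Let $n\ge3$. The least $N$ for which some controller makes Protocol D robust on all connected graphs with $n$ nodes is the smallest odd integer not below $n$.*

*Proof.* If $N<n$, the path is a counterexample by Theorem 2(i). If $N\ge n$, use Theorem 2(iii) with $d=n-1$. ∎

**Corollary 2.** *Protocol C is robust if the diameter is at most $2$, or if $\Phi>1/3$. It is robust on a ring if and only if $n\le5$, and on a tree if and only if the tree is a star.*

*Proof.* Apply Theorem 2 with $K=1$. It remains to consider a tree that is not a star. Such a tree has an edge $\{a,b\}$ joining two nodes that are not leaves. Delete this edge. On the component of $a$, set $y_a=-\varepsilon$ and $y_i=0$ elsewhere. Then $H_a=d_a-2\ge0$, and $H_i=0$ at the other nodes. The component of $b$ is self-supporting in the same way. ∎

## IV. Permanent disagreement

Estimate (4) allows the disagreement to decrease slowly for each fixed $\alpha$. We now give solutions along which it does not decrease at all.

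### A. Delays

**Theorem 3 (Deadlock on paths).** *Consider Protocol D with any controller with $N$ values, on a path with $n\ge2N$ nodes. Let all $R_i=1$, and let*
$$0<\tau\le\frac\rho{w_K},\qquad0<\alpha\le\frac\tau{12c\,\varepsilon_K}.$$
*There is an open set of initial states, on which $W$ is unbounded, with the following property. From each of these states, some delays in $[0,\tau]$ give $W(x(t))=W(\bar x)$ for all $t\ge0$.*

So even if convergence is not required to be uniform, more than $n/2$ values are needed on the path with $n$ nodes.

*Proof.* Put $h=\tau/2$ and $\omega_p=w_p-w_{p-1}$. After a short reading, an agent waits at most $2\alpha c\,\varepsilon_K\le h/3$.

Name the first $N$ nodes of the path $a_0,b_1,a_1,\dots,b_K,a_K$. Let
$$g_p=x_{a_{p-1}}-x_{b_p},\qquad g_p'=x_{b_p}-x_{a_p}.$$
We require of the initial state that, for $1\le p\le K$,
$$\varepsilon_p-g_p(0)\ \text{ and }\ g_p'(0)-\varepsilon_p\quad\text{lie in}\quad\Big(\frac{\omega_ph}3,\frac{2\omega_ph}3\Big).$$
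On the last $N$ nodes, read from the other end, impose the same conditions on $-x$. Across each remaining edge, require the state to drop by more than $\varepsilon_K$. These conditions define an open set on which $W$ is unbounded.

Let $\Lambda$ be the $2h$-periodic function with $\Lambda(t)=|t|$ on $[-h,h]$. We claim that suitable delays produce the motion
$$x_{b_p}(t)=\bar x_{b_p}-\omega_p\Lambda(t),$$
together with its mirror image at the other end, while all other nodes stay at rest.

Along this motion, $g_p$ and $g_p'$ stay within $\rho/2$ of $\varepsilon_p$, so their readings are short. For $t\in[mh,mh+h/3]$,
$$\big(\phi(g_p),\phi(g_p')\big)=\begin{cases}(w_{p-1},w_p)&\text{if $m$ is even},\\(w_p,w_{p-1})&\text{if $m$ is odd}.\end{cases}\tag{9}$$

On the two edges at $b_p$, we schedule polls by $b_p$ at the multiples of $h$, and polls by its neighbors at the multiples of $2h$. The schedule is enforced as follows. A scheduled poll has no delay. The following poll occurs within $h/3$, and by (9) it returns the same control. We choose its delay so that the poll after it falls at the next scheduled time. This delay lies in $[0,2h]$, because the two waiting times add up to at most $2h/3$. The other end of the path is treated symmetrically, and polls on the remaining edges have no delay.

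By (9), node $b_p$ has velocity $-\omega_p$ on $[mh,(m+1)h)$ for even $m$, and $+\omega_p$ for odd $m$. Node $a_0$ always applies $0$. For $p\ge1$, node $a_p$ always applies $w_p$ on the edge to $b_p$, and $-w_p$ on its other edge. Each node in the middle of the path applies $w_K$ and $-w_K$.

The claimed motion is therefore the solution. The states stay ordered along the path, and the two end nodes never move. ∎

### B. Clock skews

The delays used so far depend on the evolution of the system. For Protocol C, a deadlock also occurs with no delays, with nearly perfect constant clocks, and with the original value $\alpha=1/2$.

Let $G$ be the tree with two adjacent *centers* $a$ and $b$, each attached to two leaves. For $\alpha\in(0,1]$, put
$$h=\frac{\alpha\varepsilon}4,\qquad m=\Big\lfloor\frac4\alpha\Big\rfloor,\qquad g_0=\varepsilon-mh\in[0,h).$$
Given $D\ge5\varepsilon$, start the leaves of $a$ at $D$ and the leaves of $b$ at $0$. Let $\bar x_a=D-g_0$ and $\bar x_b=g_0$. For $\alpha=1/2$ we have $g_0=0$, so the initial state is just two groups of three agents, each in internal agreement.

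**Theorem 4 (Deadlock under random skews).** *Run Protocol C on this tree from this state, without delays. Let $0<\sigma\le1/(2m)$. Fix any $R_a,R_b\in(1-\sigma,1)$, and draw the four leaf rates uniformly from $(1,1+\sigma)$. With probability at least*
$$1-10^3\,\alpha^{-2}\exp\Big(-\frac\alpha{48\sigma}\Big),$$
*no leaf ever moves and $W(x(t))=D$ for all $t\ge0$.*

*In particular, if all six rates are independent and uniform on $(1-\sigma,1+\sigma)$, the probability of this event is at least $1/64-o(1)$ as $\sigma\to0$.*

For $\sigma=0$ and $\alpha=1/2$, the same system converges by [1, Theorem 3]. The failure probability is thus discontinuous at zero skew. The reason is that each center is held by its leaves through excursions beyond the threshold. These excursions shrink geometrically, and the leaves miss them all.

*Proof.* We first compute the motion of $a$, assuming that its leaves stay at $D$ and that its control on the central edge stays at $-1$. Set
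$$g=D-x_a,\qquad h_a=h/R_a,\qquad\kappa=h_a/\varepsilon.$$
Since $m\ge4$, we have $\sigma\le1/8$. Also $h<h_a<(1+2\sigma)h$ and $\alpha/4<\kappa<1/2$.

The two leaf controls of $a$ are always updated together. When both are zero, $\dot g=1$, and they are updated after time $h_a$. When both equal $1$, we have $\dot g=-1$.

The function $g$ first reaches $\varepsilon$ at time $mh$. Since $2m\sigma\le1$, we have $(m-1)h_a<mh$. So $a$ first reads a value $g\ge\varepsilon$ at time $T_0=mh_a$. The reading is $\varepsilon+e_0$, where
$$0<e_0=m(h_a-h)<2m\sigma h\le h.$$

Suppose that at time $T_k$ agent $a$ reads $g=\varepsilon+e_k$, with $0<e_k<h_a$. By (2), it moves up for time $h_a+\kappa e_k$. It then reads
$$g=\varepsilon+(1-\kappa)e_k-h_a\in(0,\varepsilon),$$
and moves down for time $h_a$. Its next reading, at time $T_{k+1}$, is therefore $\varepsilon+e_{k+1}$, where
$$e_{k+1}=(1-\kappa)e_k,\qquad T_{k+1}=T_k+2h_a+e_k-e_{k+1}.$$
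With $M_k=m+2k$, this gives
$$e_k=(1-\kappa)^ke_0,\qquad T_k=M_kh_a+e_0-e_k.$$
Throughout, $0\le g<2\varepsilon$. Moreover, $g\ge\varepsilon$ exactly on the intervals $J_k=[T_k-e_k,T_k+e_k]$, and
$$J_k\subseteq[M_kh_a-e_0,\ M_kh_a+e_0]\subseteq[M_kh,\ (1+4\sigma)M_kh].\tag{10}$$

The motion of $b$ is computed in the same way. The two centers remain more than $D-4\varepsilon\ge\varepsilon$ apart, so the controls on the central edge are as assumed. Hence the computed motion is the actual solution, provided that no leaf polls during one of the intervals $J_k$ of its center.

An idle leaf with rate $R$ polls at the times $qh/R$, for integers $q\ge0$. If $qh/R\in J_k$, then (10) and $1<R<1+\sigma$ give
$$M_k<q\le(1+\sigma)(1+4\sigma)M_k\le(1+6\sigma)M_k\le2M_k.$$
Since $q$ and $M_k$ are integers, this requires $M_k\ge1/(6\sigma)$, that is,
$$k\ge k_0:=\frac1{12\sigma}-\frac m2.$$

For each such $k$ there are at most $M_k$ possible values of $q$. For each of them, the rates $R$ with $qh/R\in J_k$ form an interval of length at most
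$$\frac{qh\cdot2e_k}{(M_kh)^2}\le\frac{4e_k}{M_kh}.$$
So the probability that a given leaf polls during $J_k$ is at most
$$\frac{4e_k}{\sigma h}\le8m\Big(1-\frac\alpha4\Big)^k.$$

Summing over $k\ge k_0$ and over the four leaves, and using $m\le4/\alpha$, bounds the probability that some leaf moves by
$$\frac{128m}\alpha\,e^{-\alpha k_0/4}\le\frac{512\,e^{1/2}}{\alpha^2}\exp\Big(-\frac\alpha{48\sigma}\Big).$$
This proves the first statement. For the second, condition on the event that both centers are slow and all four leaves are fast, which has probability $2^{-6}$. ∎

## V. Conclusions

The robustness that [1] proves for its node-based protocol does not extend to self-triggered gossip with unsynchronized endpoints. Within the class studied here, no change of thresholds or triggering functions makes three control values suffice on all graphs. More values do restore robustness. We have characterized exactly when they do, and found the exact number needed in the worst case over $n$-node networks.

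The scope of the lower bounds should be kept in mind. They concern memoryless controllers that are the same on every edge. Theorems 1–3 concern worst-case delays, and their negative parts use polling that is fast compared with the delay bound. Theorem 4 needs neither, but it treats the original controller and uses an initial state in which sibling leaves coincide. The positive results bound the disagreement and do not assert that the controls eventually stop.

We leave open whether controllers with memory can use fewer values, and whether random constant skews can cause a deadlock from a set of initial states of positive measure.

## References

[1] C. De Persis and P. Frasca, "Robust self-triggered coordination with ternary controllers," arXiv:1205.6917, 2012. Section and theorem numbers refer to this version.

[2] D. Senejohnny, P. Tesi, and C. De Persis, "A jamming-resilient algorithm for self-triggered network coordination," arXiv:1603.02563, 2016.

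[3] M. Shi, P. Tesi, and C. De Persis, "Self-triggered network coordination over noisy communication channels," arXiv:1808.03943, 2018.

[4] H. Matsume, Y. Wang, and H. Ishii, "Resilient self/event-triggered consensus based on ternary control," arXiv:2012.13158, 2020.

[5] L. Moreau, "Time-dependent unidirectional communication in multi-agent systems," arXiv:math/0306426, 2003.

[6] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, vol. 58, no. 1, pp. 214–218, 2013.

[7] M. Akian, S. Gaubert, and A. Hochart, "A game theory approach to the existence and uniqueness of nonlinear Perron-Frobenius eigenvectors," arXiv:1812.09871, 2018.

[8] F. Ceragioli, C. De Persis, and P. Frasca, "Discontinuities and hysteresis in quantized average consensus," *Automatica*, vol. 47, no. 9, pp. 1916–1928, 2011.
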